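# Learning Rates for Lipschitz Losses by One Projection and One Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the sample error bound and the learning rate of Sheng and Xiang for coefficient regularized regression with a Lipschitz loss. We project the empirical solution onto a sublevel set of the regularized risk and exchange one sample point. The exponential tail then follows from Markov's inequality, without subdifferential calculus or a concentration theorem. Both bounds are obtained in a stronger form.

**Key Words:** Coefficient regularization, Lipschitz loss, sample error, learning rates, stability, convex projection.

## 1 Introduction

Capacity independent error bounds for regularized kernel methods are usually proved in two stages. One shows that the solution is insensitive to the data, and then one applies a concentration theorem. In this paper we reprove the results of Sheng and Xiang [11] without the second stage.

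Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$. The sample $z=(z_1,\dots,z_m)$ consists of independent points $z_i=(x_i,w_i)$ with law $\rho$.

**Definition 1.** *A Lipschitz loss of rank $L>0$ is a convex, $L$-Lipschitz function $V:\mathbb R\to[0,\infty)$ with $V(0)=0$.*

The risk of a function $f$ is $\mathcal E(f)=\int_Z V(|w-f(x)|)\,d\rho$. We assume $\mathcal E(0)<\infty$, which is implicit in [11], since otherwise the differences of risks below are undefined.

Let $K$ be a continuous kernel on $X\times X$ and put $k=\sup|K|$. Given centres $\overline Y=(y_1,\dots,y_m)$ in $X$, write $f_\alpha=\sum_j\alpha_jK(\cdot,y_j)$ for $\alpha\in\mathbb R^m$. Here "given" means fixed before the sample is drawn, as the concentration step of [11] also requires. For $\lambda>0$, the coefficient regularized scheme (see [11, 14]) is

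$$\alpha_z=\arg\min_{\alpha\in\mathbb R^m}F_z(\alpha),\qquad F_z(\alpha)=\frac1m\sum_{i=1}^mV(|w_i-f_\alpha(x_i)|)+\lambda m\sum_{j=1}^m\alpha_j^2. \tag{1}$$

Three known methods bound its sample error.

- *Subgradients.* The solution is represented as an integral of subgradients, and a concentration inequality for Hilbert space valued sums is applied. This is the method of [11], and of [3, 13] for the RKHS penalty. It needs the rule for the subdifferential of an integral, with a measurable selection.

- *Stability and martingales.* Changing one sample point moves $\alpha_z$ very little [1], and exchanging that point bounds the expected excess regularized risk [10]. McDiarmid's inequality [7] then controls the distance from $\alpha_z$ to the population solution; see [4, 6] for arguments of this kind. This is the shortest earlier route known to us.

- *Fast rates.* Bounds of order $1/(\lambda m)$ for the excess regularized risk follow from local Rademacher complexities [12]. For general strongly convex Lipschitz losses they follow from moment inequalities for dependent sums, with a factor $\log m$ in [5] and without it in [8].

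We keep the two elementary steps of the second method. We drop McDiarmid's inequality, and with it the martingale decomposition, Hoeffding's lemma and the exponential moments on which it rests. The point is that the exchange used for the mean gives the whole tail, once $\alpha_z$ is compared with its projection onto a sublevel set. We have not seen this use of the projection elsewhere.

Related ideas do appear in earlier work. Localization to sublevel sets is standard (see [12]). Chatterjee [2] obtains differential inequalities for moment generating functions from exchangeable pairs. A union bound over a few resampled copies of the data occurs in the weak type estimate of [8].

## 2 Main Results

The population counterpart of (1) is

$$\alpha_\rho=\arg\min_{\alpha\in\mathbb R^m}F(\alpha),\qquad F(\alpha)=\mathcal E(f_\alpha)+\lambda m\sum_{j=1}^m\alpha_j^2. \tag{2}$$

For $0<\delta<1$, denote the sample error bound of [11] by

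$$B(\delta)=\frac{4k^2L^2\left(4\log\frac2\delta+\sqrt m\right)\log\frac2\delta}{\lambda m}.$$

Our first statement contains Theorem 1 of [11].

**Theorem 1.** *Let $V$ be a Lipschitz loss of rank $L$, let $\overline Y$ be given, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$|\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha_\rho})|\le\frac{2k^2L^2}{\lambda}\sqrt{\frac{\log(e/\delta)}{m}}\le B(\delta). \tag{3}$$

The usual non-smooth losses are 1-Lipschitz, so we also recover Corollary 1 of [11].

**Corollary 1.** *For the absolute, pinball and $\varepsilon$-insensitive losses, (3) holds with $L=1$.*

The next statement contains Theorem 2 of [11]. We write $\|\cdot\|_2$ for the norm of $L^2(\rho_X)$.

**Theorem 2.** *Let $V$ be a Lipschitz loss of rank $L$. Suppose that $\mathcal E$ is minimized over all measurable functions by $f_V^*=\int_X\varphi(y)K(\cdot,y)\,d\rho_X(y)$, where $\varphi\in L^2(\rho_X)$. Put*

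$$A=\int_X\!\int_X\varphi(y)^2K(x,y)^2\,d\rho_X(x)\,d\rho_X(y).$$

*Then there are centres $\overline Y$ such that, for each $0<\delta<1$, with probability at least $1-\delta$,*

$$|\mathcal E(f_{\alpha_z})-\mathcal E(f_V^*)|\le\frac{4k^2L^2\log(e/\delta)}{\lambda m}+L\sqrt{\frac{A-\|f_V^*\|_2^2}{m}}+\lambda\|\varphi\|_2^2. \tag{4}$$

*The first term on the right is at most $B(\delta)$.*

With $\lambda=m^{-1/2}$, (4) gives the rate $m^{-1/2}$, whereas optimizing the bound of [11] gives $m^{-1/4}$. The better order could also be deduced from [12], so our contribution is the proof.

Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Throughout, $\mathbb R^m$ carries the scaled inner product and norm

$$\langle a,b\rangle=m\sum_j a_jb_j,\qquad \|a\|^2=\langle a,a\rangle,$$

so that the penalty is $\lambda\|\alpha\|^2$. We put

$$G=kL,\qquad \ell(\alpha,\zeta)=V(|w-f_\alpha(x)|)\quad\text{for }\zeta=(x,w)\in Z.$$

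We assume $k>0$, both theorems being trivial otherwise.

## 3 Sample Error Analysis

By the Cauchy–Schwarz inequality, $|f_\alpha(x)|\le k\|\alpha\|$. Also, $V$ is nondecreasing on $[0,\infty)$, because it is convex and minimal at $0$. Hence each $\ell(\cdot,\zeta)$ is convex and $G$-Lipschitz.

In particular, $F$ and $F_z$ are continuous, strictly convex and coercive, so their minimizers exist and are unique. The inequality $F_z(\alpha_z)\le F_z(0)$ gives $\|\alpha_z\|\le G/\lambda$. This bound, uniqueness, and the joint continuity of $F_z(\alpha)$ show that $\alpha_z$ is continuous in $z$. All random variables in this section are therefore measurable and bounded.

### 3.1 Two facts on convexity

First, if $\Psi-\lambda\|\cdot\|^2$ is convex and $a$ minimizes $\Psi$, then

$$\lambda\|b-a\|^2\le\Psi(b)-\Psi(a)\qquad\text{for all }b. \tag{5}$$

Indeed, for $0<t<1$,

$$0\le\Psi(a+t(b-a))-\Psi(a)\le t\,(\Psi(b)-\Psi(a))-\lambda t(1-t)\|b-a\|^2.$$

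Divide by $t$ and let $t\to0$.

Second, the nearest point projection $T$ onto a nonempty closed convex set is 1-Lipschitz. Indeed, adding the optimality conditions $\langle a-Ta,Tb-Ta\rangle\le0$ and $\langle b-Tb,Ta-Tb\rangle\le0$ gives $\|Ta-Tb\|^2\le\langle a-b,Ta-Tb\rangle$.

### 3.2 The excess regularized risk

Both theorems rest on the following estimate for $\Delta=F(\alpha_z)-F(\alpha_\rho)\ge0$.

**Proposition 1.** *Let $c=4G^2/(\lambda m)$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$\Delta\le c\log(e/\delta). \tag{6}$$

We need one lemma, the stability estimate of Bousquet and Elisseeff [1].

**Lemma 1.** *If $z'=(z_0,z_2,\dots,z_m)$ with $z_0\in Z$, then $\|\alpha_z-\alpha_{z'}\|\le G/(\lambda m)$.*

**Proof.** Put $a=\alpha_z$ and $b=\alpha_{z'}$. Add the inequalities (5) for $F_z$ and $F_{z'}$. The common terms cancel, leaving

$$2\lambda\|a-b\|^2\le\frac{\ell(b,z_1)-\ell(a,z_1)+\ell(a,z_0)-\ell(b,z_0)}{m}\le\frac{2G}{m}\|a-b\|.\qquad\square$$

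**Proof of Proposition 1.** *The projection.* Fix $r\ge0$. Let $T$ be the projection onto the closed convex set $C=\{\alpha:F(\alpha)\le F(\alpha_\rho)+r\}$, and put

$$h(\alpha,\zeta)=\ell(\alpha,\zeta)-\ell(T\alpha,\zeta).$$

As a function of $\alpha$, this is $2G$-Lipschitz and vanishes on $C$. We have

$$(\Delta-r)_+\le F(\alpha_z)-F(T\alpha_z)\le\int_Zh(\alpha_z,\zeta)\,d\rho(\zeta)-\frac1m\sum_{i=1}^mh(\alpha_z,z_i). \tag{7}$$

The first inequality reads $0\le0$ if $\alpha_z\in C$, and otherwise follows from $T\alpha_z\in C$. For the second, add $F_z(T\alpha_z)-F_z(\alpha_z)\ge0$ and note that the penalties cancel.

*The exchange.* Draw $z_0$ from $\rho$ independently of $z$, and let $z'$ be as in Lemma 1. The integral in (7) has mean $E\,h(\alpha_z,z_0)$. Since $\alpha_z$ does not depend on the order of the sample,

$$E\,h(\alpha_z,z_i)=E\,h(\alpha_z,z_1)=E\,h(\alpha_{z'},z_0).$$

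Therefore

$$E(\Delta-r)_+\le E\big[h(\alpha_z,z_0)-h(\alpha_{z'},z_0)\big].$$

By Lemma 1, the bracket is at most $2G^2/(\lambda m)=c/2$. It vanishes unless $\alpha_z\notin C$ or $\alpha_{z'}\notin C$, and each of these events has probability $P(\Delta>r)$. Thus

$$E(\Delta-r)_+\le c\,P(\Delta>r)\qquad\text{for every }r\ge0. \tag{8}$$

*The tail.* Put $\psi(r)=E(\Delta-r)_+=\int_r^\infty P(\Delta>s)\,ds$. This function is absolutely continuous, and (8) gives $\psi(0)\le c$ and $\psi\le-c\psi'$ almost everywhere. Hence $\psi(r)\le ce^{-r/c}$, and Markov's inequality yields

$$P(\Delta>r+c)\le\psi(r)/c\le e^{-r/c}.$$

Take $r=c\log(1/\delta)$. $\square$

### 3.3 Proof of Theorem 1

The map $\alpha\mapsto\mathcal E(f_\alpha)$ is $G$-Lipschitz. On the event (6), inequality (5) for $F$ therefore gives

$$|\mathcal E(f_{\alpha_z})-\mathcal E(f_{\alpha_\rho})|\le G\|\alpha_z-\alpha_\rho\|\le G\sqrt{\Delta/\lambda}\le\frac{2G^2}{\lambda}\sqrt{\frac{\log(e/\delta)}{m}}.$$

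To compare this with $B(\delta)$, put $t=\log(2/\delta)$. Since $t>\log2>1/2$,

$$\log(e/\delta)=t+1-\log2\le2t\le4t^2. \tag{9}$$

So our bound is at most $4G^2t/(\lambda\sqrt m)\le B(\delta)$. $\square$

## 4 Approximation Error and Learning Rates

It remains to choose the centres. As in [11], we draw them at random; this is Maurey's sampling argument (see [9]). Here, as there, a centre may be repeated if $\rho_X$ has atoms.

**Proposition 2.** *Under the assumptions of Theorem 2, there are centres $\overline Y$ for which*

$$F(\alpha_\rho)-\mathcal E(f_V^*)\le L\sqrt{\frac{A-\|f_V^*\|_2^2}{m}}+\lambda\|\varphi\|_2^2. \tag{10}$$

**Proof.** For any centres, put $\beta_j=\varphi(y_j)/m$. Since $F(\alpha_\rho)\le F(\beta)$ and $V$ is $L$-Lipschitz,

$$F(\alpha_\rho)-\mathcal E(f_V^*)\le L\|f_\beta-f_V^*\|_2+\lambda\|\beta\|^2. \tag{11}$$

Now let $y_1,\dots,y_m$ be independent with law $\rho_X$. Then $E\|\beta\|^2=\|\varphi\|_2^2$. For each $x$, the value $f_\beta(x)$ is an average of $m$ independent copies of $\varphi(y_1)K(x,y_1)$, whose mean is $f_V^*(x)$. Integrating the variance of this average over $x$ gives

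$$E\|f_\beta-f_V^*\|_2^2=\frac{A-\|f_V^*\|_2^2}{m}.$$

By the Cauchy–Schwarz inequality, the mean of the right side of (11) is at most the right side of (10). Some choice of centres therefore satisfies (10). $\square$

**Proof of Theorem 2.** Fix the centres of Proposition 2, which depend on neither $z$ nor $\delta$. Since $f_V^*$ minimizes $\mathcal E$ and the penalty is nonnegative,

$$0\le\mathcal E(f_{\alpha_z})-\mathcal E(f_V^*)\le\Delta+F(\alpha_\rho)-\mathcal E(f_V^*).$$

Now (6) and (10) give (4). By (9), the first term of (4) is at most $16G^2t^2/(\lambda m)\le B(\delta)$. $\square$
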